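\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib}
\usepackage[a4paper,total={6.25in,9.6in}]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde X}
\newcommand{\bS}{\bar S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mis}{Mis}

\begin{document}
\title{Learning Latent Groups From Heavy-Tailed Covariates:\\ Minimax Misclassification Rates and Root-$N$ Treatment Effects}
\author{Claude}
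\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group-specific treatment effects can be estimated only after the groups have been recovered. For latent groups that differ in the covariance of $p$ covariates with finite fourth moments, Langevin (2026a) states a misclassification bound of order $1/p$ for the Mahalanobis distance classifier at the true parameters. In this paper, I determine the best rate attainable from $N$ unlabeled observations when the means and covariances are unknown. If the covariates are driven by $k$ independent factors with bounded fourth moments, a polynomial-time classifier has error of order $\min\{1/p,\,N^{-1/2},\,k/N\}$, up to exponentially small terms, and no classifier does better when $k\ge 2p$. It reaches the rate $1/p$ with $N$ of order $\log p$, and it strictly beats the worst-case error of the Mahalanobis oracle once $N\gg p^2$. The minimax rate is obtained for every moment order $q>2$. The same classifier attains $1/p$ without independent factors under a weak dependence condition, where that rate is optimal. In the factor model with four moments, feasible estimates of within-group treatment effects are root-$N$ consistent as soon as $p\ge C\log N$, in place of $p/N\to\infty$.\\[2mm]
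\textbf{JEL Codes:} C14; C21; C38; C55.\\
\textbf{Keywords:} Unobserved Heterogeneity, Clustering, Heavy Tails, Minimax Rate, Mahalanobis Distance, Treatment Effects.
\end{abstract}

\section{Introduction}\label{sec:1}
A policymaker who wants to tailor a guideline to different types of patients must first learn which patient is of which type. When the types are latent, they have to be inferred from pre-treatment covariates, and each mistake contaminates the estimated within-group treatment effects. Clinical covariates are often numerous and prone to extreme values. Guarantees that rely on only a few moments are therefore of particular interest.

\citet{La} bases a policy learning method on such a guarantee. His Theorem 1, which adapts results of \citet{Lb}, concerns groups with different covariance matrices and $p$ covariates with finite fourth moments. It states that the Mahalanobis distance classifier errs with probability $O(1/p)$. His Corollary 2 deduces root-$N$ consistency of the conditional average treatment effects (CATEs) when $p/N\to\infty$. Both statements evaluate the classifier at the true means and covariances, although unrestricted covariance matrices cannot be estimated consistently when $p/N\to\infty$. This leaves open what can be achieved from the data alone, and whether $1/p$ is the right rate.

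One qualification is needed at the outset. No such bound holds unless the dependence among covariates is restricted: Proposition \ref{prop:1} below is a counterexample to that Theorem 1 as written. I consider two restrictions. One bounds the variance of quadratic forms. The other is the independent-factor version of the model of \citet{BS}, with an arbitrary number $k$ of factors.

The first contribution of this paper is a feasible classifier with a smaller error bound. If the factors have bounded moments of order $q>2$, its misclassification probability is at most a constant multiple of
\begin{equation}\label{eq:psi}
\psi:=\min\Big\{p^{1-q/2},\ N^{2/q-1},\ \frac kN\Big\},
\end{equation}
plus a term that is exponentially small in $\min\{N,p\}$. The classifier uses no labels, the group means are arbitrary, and no sparsity is assumed. Under the variance condition alone, it attains the rate $1/p$ from a sample of size of order $\log p$.

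The second contribution is a matching lower bound. When $k\ge2p$, no procedure improves on $\psi$, not even by a logarithmic factor. The worst-case error of the Mahalanobis oracle is at least of order $p^{1-q/2}$ whatever the sample size, so that oracle is suboptimal when $N\gg p^{q/2}$. A large sample reveals the directions in which outliers occur, and the first two moments do not.

The third contribution concerns treatment effects. With four moments, $p/N\to\infty$ turns out to be necessary and sufficient for classifying every observation correctly. It is far from necessary for estimating the CATEs. Since $\psi\le N^{-1/2}$ when $q\ge4$, feasible estimates are root-$N$ consistent as soon as $p\ge C\log N$.

The paper relates to three strands of literature. The first derives optimal clustering errors under light tails \citep{Nd,CZ,HG}. The second allows heavy tails \citep{DKLP,JFK}; in particular, \citet{AH} obtain a mislabeling bound of order $1/p$ and carry it over to regression adjustment. The guarantees in both strands rest on separated means, whereas the means may coincide here. The third strand, which is the closest, exploits differences in covariance. \citet{AY} prove consistency of quadratic classifiers in the factor model with labeled data. \citet{SG} obtain perfect clustering as $p\to\infty$ from interpoint distances. \citet{CB} and \citet{CV} cluster by covariance with kernel methods, respectively for Gaussian data and under concentration conditions such as a Poincar\'e inequality. The idea of recognizing a group through the traces $\tr(\Sigma_s\Sigma_t)$ comes from this kernel literature. To my knowledge, the minimax rate for covariance-separated groups under finitely many moments was not known.

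Several other ingredients are borrowed. Regressing one observation on a few others is the basis of sparse subspace clustering \citep{EV}. Approximating a vector by a short random average is Maurey's method \citep{Pi}, and splitting coordinates at random is the usual decoupling device. Fitting a block model in cut norm draws on \citet{FK} and \citet{Al}. The lower bound is a missing-mass argument in the spirit of \citet{Go} and \citet{Fe}. The main new step is Lemma \ref{lem:1}: a bounded number of other observations suffices to remove both the mean and the outlying part of a covariate vector, except with probability of order $\psi$.

Section \ref{sec:2} sets out the framework. Section \ref{sec:3} gives the assumptions, the classifier and the results. Section \ref{sec:4} discusses limitations and concludes.

\section{Notation and General Framework}\label{sec:2}
\subsection{Notation}
The pairs $(X_i,S_i)$, $i\in[N]=\{1,\dots,N\}$, are i.i.d. The covariate vector $X_i\in\R^p$ is observed and the group $S_i\in\cS=\{1,\dots,\bS\}$ is not. Throughout, $N,p,\bS\ge2$. Group $s$ has mean $\mu_s$ and covariance $\Sigma_s$, and I write
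\[
\tX_i:=X_i-\mu_{S_i},\qquad B_{st}:=\tr(\Sigma_s\Sigma_t)/p .
\]
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The positive constants $c,C$ may change from line to line. They depend only on the constants $(\bS,\pi_0,\delta,q,M)$ of Section \ref{sec:31}, and on the tolerance $\eta$ where one is present. They never depend on $N$, $p$, $k$ or the means.

\subsection{Performance Criteria}
A classifier $\hat z=(\hat z_1,\dots,\hat z_N)\in\cS^N$ is \emph{feasible} if it is a possibly randomized function of $X_1,\dots,X_N$. Its misclassification rate is
\[
\Mis(\hat z):=\min_\sigma N^{-1}\sum_{i\in[N]}\one[\sigma(\hat z_i)\ne S_i],
\]
where $\sigma$ ranges over the permutations of $\cS$. For a class $\mathcal P$ of distributions, the minimax risk and the minimax probability of imperfect recovery are
\[
\mathcal R(\mathcal P):=\inf_{\hat z}\sup_{\mathcal P}\E[\Mis(\hat z)],\qquad
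\mathcal R_0(\mathcal P):=\inf_{\hat z}\sup_{\mathcal P}\Pr[\Mis(\hat z)>0],
\]
with infima over feasible classifiers. The benchmark of \citet{La} is the \emph{Mahalanobis oracle}
\[
z_i^M:=\arg\min_{s\in\cS}\big\{(X_i-\mu_s)^\top\Sigma_s^{-1}(X_i-\mu_s)+\log\det\Sigma_s\big\}.
\]

\section{Methods}\label{sec:3}
\subsection{Assumptions on the Groups}\label{sec:31}
Assumptions 7 and 8 of \citet{La} require positive-definite covariances, finite fourth moments for each covariate, and Cholesky factors of the $\Sigma_s^{-1}$ that differ in a nonvanishing share of their entries. These conditions are not sufficient.

\begin{proposition}\label{prop:1}
For every $p$, there is a model with two equally likely groups in which the covariances are positive definite with norm at most $1$, the covariates have fourth moments at most $6$, the Cholesky factors of $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$ differ by $2$ in every entry on or below the diagonal, and $\Pr[g(X_i)\ne S_i]\ge1/4$ for every function $g$.
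\end{proposition}

I therefore work with Assumptions \ref{a:1} and \ref{a:2}, together with either Assumption \ref{a:3} or Assumption \ref{a:4}.

\begin{assumption}[Group sizes]\label{a:1}
The number $\bS$ is known, and $\Pr[S_i=s]\ge\pi_0>0$ for all $s$.
\end{assumption}
\begin{assumption}[Separated covariances]\label{a:2}
$\|\Sigma_s\|\le1$ and $\|\Sigma_s-\Sigma_g\|_F^2\ge\delta p$ for all $s\ne g$, where $\delta\in(0,1]$.
\end{assumption}
\begin{assumption}[Weak dependence]\label{a:3}
For every $s$, every unit vector $u$ and every symmetric $Q$ with $\|Q\|\le1$,
\[
\E[\langle u,\tX_i\rangle^4\mid S_i=s]\le M,\qquad \Var[\tX_i^\top Q\tX_i\mid S_i=s]\le Mp .
\]
\end{assumption}
\begin{assumption}[Independent factors]\label{a:4}
Given $S_i=s$, $\tX_i=\Gamma_sZ_i$ for a $p\times k$ matrix $\Gamma_s$. The coordinates of $Z_i$ are independent, with mean $0$, variance $1$ and absolute moment of order $q>2$ at most $M$. Their laws may vary across coordinates and groups.
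\end{assumption}

Let $\mathcal P_W$ be the class defined by Assumptions \ref{a:1}--\ref{a:3}, and $\mathcal P_F$ the class defined by Assumptions \ref{a:1}, \ref{a:2} and \ref{a:4}. Assumption \ref{a:2} is a quantitative counterpart of Langevin's Assumption 8, and any fixed bound on $\|\Sigma_s\|$ can be reduced to $1$ by rescaling. Since $(B_{ss}-B_{gs})-(B_{sg}-B_{gg})=\|\Sigma_s-\Sigma_g\|_F^2/p$, it implies
\begin{equation}\label{eq:sep}
B_{st}\in[0,1],\qquad \max_t|B_{st}-B_{gt}|\ge\delta/2\quad(s\ne g).
\end{equation}
Assumption \ref{a:3} is what Chebyshev's inequality needs to restore the $O(1/p)$ bound for the oracle when the eigenvalues of the $\Sigma_s$ are bounded away from zero. The upper bounds below do not need that eigenvalue condition.

\subsection{Group Recovery}\label{sec:32}
The classifier has four tuning parameters: integers $n\le N$, $K$ and $m$, and a level $L$. Ties are broken by a fixed rule, and the output is arbitrary if $n\le K$ or $N<2m$.

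\begin{definition}\label{def:1}
\begin{enumerate}[label=(\roman*)]
\item For $J\subset[N]$, let $r_{i,J}$ be the component of $X_i$ orthogonal to the span of $\{X_j:j\in J\}$. The \emph{residual} $r_i$ is the shortest $r_{i,J}$ over all $J\subset[n]\setminus\{i\}$ with $|J|=K$.
\item Split the first $2m\bar N$ observations into $\bar N=\lfloor N/(2m)\rfloor$ blocks of size $2m$. In each block $\cB$, the algorithm of Appendix \ref{app:B} sorts half of the observations into provisional groups $R_1,\dots,R_{\bS}$. The \emph{scores} of a vector $r\in\R^p$ are
\[
F_{\cB,t}(r):=\frac1{|R_t|^2}\sum_{j,j'\in R_t}\min\Big\{\frac{\langle r,X_j-X_{j'}\rangle^2}{2p},\,L\Big\},\qquad t\in\cS,
\]
with $F_{\cB,t}=0$ if $R_t$ is empty.
\item Define the pseudometric
\[
\rho(i,i'):=\frac1{\bar N}\sum_{\cB}\min\Big\{1,\ \max_t|F_{\cB,t}(r_i)-F_{\cB,t}(r_{i'})|\Big\},
\]
and let $i_1,\dots,i_{\bS}\in[N]$ minimize $\sum_i\min_s\rho(i,i_s)$. The \emph{residual classifier} is $\hat z_i:=\arg\min_s\rho(i,i_s)$.
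\item A vector $r$ is \emph{$\eta$-regular for group $s$} if $\|r\|^2\le2p$ and $\max_t|r^\top\Sigma_tr/p-B_{st}|\le\eta$.
\end{enumerate}
\end{definition}

For fixed $K$, $m$ and $\bS$, the number of operations is polynomial in $N$ and $p$. The choice of $n$ and the error level $\Psi$ depend on the class:
\begin{equation}\label{eq:n}
\begin{aligned}
&\text{on }\mathcal P_F: && n=\min\{N,\lfloor e^{c_0p}\rfloor\}, && \Psi=\psi+e^{-c\min\{N,p\}};\\
&\text{on }\mathcal P_W: && n=\min\{N,\lfloor p^{1/(2K)}\rfloor\}, && \Psi=p^{-1}+e^{-cN}.
\end{aligned}
\end{equation}
The main results follow. Their proofs are in Appendix \ref{app:A}.

\begin{lemma}\label{lem:1}
On either class, for every $\eta\in(0,1)$ there are constants $K,c_0,c,C$ such that, with $n$ and $\Psi$ as in Eq.~\eqref{eq:n},
\[
\Pr[r_i\text{ is not $\eta$-regular for }S_i]\le C\Psi\qquad\text{for every }i\in[N].
\]
\end{lemma}

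\begin{lemma}\label{lem:2}
On either class, for every $\eta\in(0,1)$ there are constants $m,L,p_0$ with the following property. If $p\ge p_0$, each block $\cB$ has a permutation $\sigma_\cB$ of $\cS$, depending only on $(X_j,S_j)_{j\in\cB}$, such that for every fixed $r$ with $\|r\|^2\le2p$,
\[
\Pr\Big[\max_t\big|F_{\cB,\sigma_\cB(t)}(r)-r^\top\Sigma_tr/p\big|>\eta\Big]\le\eta .
\]
\end{lemma}

\begin{theorem}\label{th:1}
There are constants $K,m,L,c_0,c,C$ such that, for all $N$, $p$ and $k$, the residual classifier with $n$ as in Eq.~\eqref{eq:n} satisfies the following bounds for a sample-dependent permutation $\sigma$ of the labels.
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions \ref{a:1}, \ref{a:2} and \ref{a:4},
\[
\max_{i\in[N]}\Pr[\sigma(\hat z_i)\ne S_i]\le C\min\Big\{p^{1-q/2},\,N^{2/q-1},\,\frac kN\Big\}+Ce^{-c\min\{N,p\}}.
\]
\item Under Assumptions \ref{a:1}--\ref{a:3}, the same maximum is at most $C(p^{-1}+e^{-cN})$.
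\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:2}
Let $\pi_0\le1/\bS$ and $\delta\le1/(4\bS^2)$, and let $M_q$ be the $q$th absolute moment of $\mathcal N(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $M>M_q$ and $k\ge2p$, then
\[
\mathcal R(\mathcal P_F)\ge c\big(\psi+e^{-C\min\{N,p\}}\big),\qquad \mathcal R_0(\mathcal P_F)\ge c\min\{1,Np^{1-q/2}\}.
\]
\item If $M\ge6$, then $\mathcal R(\mathcal P_W)\ge c(p^{-1}+e^{-CN})$.
\item If $M>M_q$ and $k\ge p$, some distribution in $\mathcal P_F$ has $\Pr[z_i^M\ne S_i]\ge cp^{1-q/2}$.
\end{enumerate}
All three parts remain true if the eigenvalues of the $\Sigma_s$ are required to be at least $1/\bS$.
\end{theorem}

\begin{corollary}\label{cor:1}
Under the conditions of Theorem \ref{th:2}(i), there is a constant $C$ such that
\[
\mathcal R(\mathcal P_F)\asymp\psi\ \text{ if }\ C\log p\le N\le e^{p/C},\qquad
\mathcal R_0(\mathcal P_F)\asymp\min\{1,Np^{1-q/2}\}\ \text{ if }\ N\ge C\log p .
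\]
\end{corollary}

Lemma \ref{lem:1} determines the rate. An observation is hard to classify mainly when one factor moves it by a distance of order $\sqrt p$. If a few other members of its group have an equally large value of that factor, the regression removes the displacement. It does so without estimating the loadings, and $K$ regressors are too few to remove the ordinary variation that identifies the group. What remains is the chance of an outlier with almost no precedent in the sample. If $w_j$ is the norm of the $j$th column of $\Gamma_s$, this chance is at most of order
\[
\sum_{j\le k}\min\{1/N,\ (w_j^2/p)^{q/2}\}\le\psi .
\]
Lemma \ref{lem:2} shows that a block of bounded size measures the quadratic forms $r^\top\Sigma_tr/p$ to fixed accuracy. This is why no covariance matrix has to be estimated and why $N$ can be as small as $C\log p$.

\begin{table}[ht]
\centering
\caption{Order of the worst-case error with four moments ($k\ge2p$, $C\log p\le N\le e^{p/C}$)}\label{tab:1}
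\medskip
\begin{tabular}{lccc}
\toprule
& $N\le p^2$ & $p^2\le N\le k^2$ & $N\ge k^2$\\
\midrule
Mahalanobis oracle (lower bound) & $1/p$ & $1/p$ & $1/p$\\
Residual classifier (minimax rate) & $1/p$ & $N^{-1/2}$ & $k/N$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:1} summarizes Theorems \ref{th:1} and \ref{th:2} for $q=4$. By Theorem \ref{th:2}(ii), the gain beyond $1/p$ is not available under weak dependence alone. By Corollary \ref{cor:1}, when $q=4$ and $N\ge C\log p$, all labels can be recovered with probability tending to one, uniformly over $\mathcal P_F$, if and only if $p/N\to\infty$.

\subsection{CATE Estimation}\label{sec:33}
Let $Y_i$ be the outcome and $A_i\in[0,1]^{\bar D}$ the vector of adherence to each of $\bar D$ treatments, with $\bar D$ fixed. I use the within-group linear model of \citet{La}. Under his group-wise heterogeneity and unconfoundedness conditions, its slopes are the CATEs at full adherence.

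\begin{assumption}[Outcome model]\label{a:5}
The vectors $(Y_i,A_i,X_i,S_i)$ are i.i.d., and
\[
\E[Y_i\mid A_i,S_i=s]=\beta_s+\sum_{d\le\bar D}\tau_d(s)A_{i,d}.
\]
With $\tilde A_i=(1,A_i^\top)^\top$, the outcome is bounded and the smallest eigenvalue of $\E[\tilde A_i\tilde A_i^\top\mid S_i=s]$ is bounded away from zero, uniformly in $s$ and $N$.
\end{assumption}

Let $\hat\tau_d(s)$ be the least squares slope in the estimated group $\{i:\sigma(\hat z_i)=s\}$, and $\hat\tau^{\,0}_d(s)$ the slope in the true group $\{i:S_i=s\}$.

\begin{corollary}\label{cor:2}
Suppose Assumptions \ref{a:1}, \ref{a:2}, \ref{a:4} and \ref{a:5} hold, $N\to\infty$, and $p\ge C\log N$ for a large enough constant $C$. Then $\hat\tau_d(s)-\hat\tau^{\,0}_d(s)=O_p(\psi+1/N)$. In particular, if $q\ge4$,
\[
\hat\tau_d(s)-\tau_d(s)=O_p(N^{-1/2}).
\]
If in addition $q>4$, or $p/\sqrt N\to\infty$, or $k/\sqrt N\to0$, then $\hat\tau_d(s)-\hat\tau^{\,0}_d(s)=o_p(N^{-1/2})$.
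\end{corollary}

In the last three cases, first-order inference can treat the estimated groups as the true ones.

\section{Discussion and Conclusion}\label{sec:4}
The rate $1/p$ for covariance-separated groups does not require known parameters, and with independent factors it is not the best possible rate. The minimax rate depends on how many of the possible outlier directions the sample has already displayed. With four moments it is small enough for root-$N$ estimation of treatment effects from logarithmically many covariates.

The results have several limitations. First, the constants $K$ and $m$ produced by the proofs are very large and depend on $(\bS,\pi_0,\delta,q,M)$. The residual classifier shows what is attainable in polynomial time, but it is not proposed for direct use on a cohort of moderate size. Second, the theorems do not concern the weighted K-means iteration of \citet{La}. Third, the upper bound holds for every $k$, but the matching lower bound is proved only for $k\ge2p$, and the constants in the exponentially small terms are not matched. Finally, the separation is taken to be of order $p$. The square case $k=p$, weaker separation and a faster implementation remain open.

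\appendix
\section{Appendix -- Proofs}\label{app:A}
The auxiliary Lemmas S.1--S.3 are stated and proved at the end of this appendix.

\subsection{Proof of Proposition \ref{prop:1}}
\begin{proof}
Let $U$ have ones on and below the diagonal and zeros above. Its inverse is the first-difference matrix, so $\|U^{-1}\|\le2$. For $s=1,2$, let $\Sigma_s^{-1}$ have Cholesky factor $2sU$, which gives $\|\Sigma_s\|\le1$. Set $X_i=\sqrt2\,\zeta_i\Sigma_{S_i}^{1/2}G_i$, where $G_i\sim\mathcal N(0,I_p)$, $\zeta_i\sim\text{Bernoulli}(1/2)$ and $S_i$ are independent. The covariances are $\Sigma_s$ and the fourth moments are at most $6$. The event $X_i=0$ has probability $1/2$ and is independent of $S_i$. On this event any $g$ errs with conditional probability at least $1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:1}}
\begin{proof}
Fix $i$, condition on $S_i=s$, and put $\eps=\eta/500$. We may assume that $n$ exceeds any given constant, since otherwise $\Psi$ is bounded below and the claim follows by enlarging $C$. Call the observations indexed by $[n]\setminus\{i\}$ the \emph{dictionary}. There are at least $n/2$ of them, and they are independent of observation $i$. A vector is \emph{$(a,\zeta)$-representable} if it lies within distance $\zeta$ of the span of at most $a$ dictionary points. Both parameters add when vectors are added.

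\medskip\noindent\emph{Step 1: a deterministic reduction.} Suppose that a vector $x^\circ$ satisfies:
\begin{enumerate}[label=(R\arabic*)]
\item $|x^{\circ\top}Qx^\circ-\tr(Q\Sigma_s)|\le4\eps p$ for $Q\in\{I_p,\Sigma_1,\dots,\Sigma_{\bS}\}$;
\item $\|\Pi x^\circ\|\le\eps\sqrt p$ for every orthogonal projector $\Pi$ onto the span of at most $2K$ dictionary points;
\item $X_i-x^\circ$ is $(K,25\eps\sqrt p)$-representable.
\end{enumerate}
By (R3), $X_i=x^\circ+v+h$, where $v$ is in the span of $K$ dictionary points and $\|h\|\le25\eps\sqrt p$. Then $r_i=x^\circ+h+v'$, where $v'$ is in the span of at most $2K$ dictionary points. Minimality gives $\|r_i\|\le\|x^\circ+h\|$, so by (R2)
\[
\|v'\|^2\le-2\langle x^\circ+h,v'\rangle\le52\eps\sqrt p\,\|v'\| .
\]
Hence $\|r_i-x^\circ\|\le77\eps\sqrt p$. By (R1), $\|x^\circ\|\le1.01\sqrt p$, and so $\|r_i\|\le1.2\sqrt p$. Also $|r_i^\top\Sigma_tr_i/p-B_{st}|\le(77\times2.21+4)\eps<\eta$. Thus $r_i$ is $\eta$-regular, and it remains to find $x^\circ$.

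\medskip\noindent\emph{Step 2: the class $\mathcal P_W$.} Take $x^\circ=\tX_i$ and $K\ge4/\eps^2$. By Chebyshev's inequality, (R1) fails with probability at most $C/p$. Given the dictionary, each projector in (R2) has $\E\|\Pi x^\circ\|^4\le4K^2M$, and there are at most $n^{2K}\le p$ nonzero ones. So (R2) fails with probability at most $C/p$. By Lemma S.1(a), (R3) fails with probability at most $2e^{-cn}\le2e^{-cN}+C/p$. This proves the lemma on $\mathcal P_W$. The remaining steps concern $\mathcal P_F$.

\medskip\noindent\emph{Step 3: constants and decomposition.} Write $\tX_i=\Gamma Z=\sum_j\gamma_jZ_j$, omitting zero columns, and let $w_j=\|\gamma_j\|$. Then $\|\Gamma\|\le1$, $w_j\le1$ and $\sum_jw_j^2\le p$. Choose $T\ge2$ with $MT^{2-q}\le\eps^2/5$. With $C_1=C_1(q,M)$ as in Eq.~\eqref{eq:surprise} below, set
\[
\theta=\frac{q-2}{q+1},\quad \Lambda=\frac{C_1\eps^{-2}+1}{\theta},\quad \kappa=\lceil4\Lambda\rceil+1,\quad \nu=\lceil(4\kappa/\eps)^2\rceil,\quad K=2\nu(\kappa+2),
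\]
\[
c_0=\min\Big\{\eps^4,\ \frac{\eps^2}{\Lambda\kappa^2},\ \frac{\eps^2}{64K^2T^2}\Big\},\qquad b=\eps\sqrt{p/\log n}.
\]
Since $\log n\le c_0p$,
\begin{equation}\label{eq:const}
b\ge\max\{T,1/\eps\},\qquad \sqrt{\Lambda\log n}\le\eps\sqrt p/\kappa,\qquad 4\sqrt{p/\nu}\le\eps\sqrt p/\kappa .
\end{equation}
Call coordinate $j$ \emph{moderate} on the event $\mathcal A_j=\{T<|Z_j|\le b/w_j\}$, and a \emph{spike} if $|Z_j|>b/w_j$. Define
\[
U_j=Z_j\one[\mathcal A_j]+\E[Z_j\mid\mathcal A_j^c]\,\one[\mathcal A_j^c],\qquad V_j=Z_j\one[|Z_j|>b/w_j],
\]
\[
Z_j^\circ=Z_j-U_j-(V_j-\E V_j),\qquad x^\circ=\Gamma Z^\circ .
\]
We have $\Pr[\mathcal A_j]\le1/4$ and $\E Z_j=0$. It follows that $\E U_j=0$, $|\E[Z_j\mid\mathcal A_j^c]|\le2/3$ and $\E U_j^2\le\frac43MT^{2-q}$. Also $\E V_j^2\le MT^{2-q}$ and $|\E V_j|\le w_j/b\le1/2$. Hence the $Z_j^\circ$ are independent and
\begin{equation}\label{eq:bulk}
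\E Z_j^\circ=0,\qquad|Z_j^\circ|\le2T,\qquad\E(Z_j-Z_j^\circ)^2\le\eps^2,\qquad|\Var Z_j^\circ-1|\le3\eps .
\end{equation}

For symmetric $Q$ with $\|Q\|\le1$, Eq.~\eqref{eq:bulk} gives $|\E[x^{\circ\top}Qx^\circ]-\tr(Q\Sigma_s)|\le3\eps p$. The Hanson--Wright inequality \citep{RV} states that, for independent centered coordinates bounded by $2T$ and an absolute constant $c'$,
\[
\Pr\big[|Z^{\circ\top}AZ^\circ-\E Z^{\circ\top}AZ^\circ|>x\big]\le2\exp\Big(-c'\min\Big\{\frac{x^2}{T^4\|A\|_F^2},\frac{x}{T^2\|A\|}\Big\}\Big).
\]
The matrix $A=\Gamma^\top Q\Gamma$ has $\|A\|\le1$ and $\|A\|_F^2\le p$. So (R1) fails with probability at most $Ce^{-cp}$. For a unit vector $u$, Hoeffding's inequality gives $\Pr[|\langle u,x^\circ\rangle|>x]\le2e^{-x^2/(8T^2)}$. Apply this, given the dictionary, to an orthonormal basis of each span in (R2). Then (R2) fails with probability at most
\[
4Kn^{2K}\exp\big(-\eps^2p/(16KT^2)\big)\le Ce^{-cp}.
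\]
We now bound the failure probability of (R3) in two ways.

\medskip\noindent\emph{Step 4: first bound for (R3).} For independent centered vectors $\xi_j$ in $\R^p$ and $x>0$, the Fuk--Nagaev inequality of \citet[Theorem 4 of the arXiv version]{EL} gives
\[
\Pr\Big[\big\|\textstyle\sum_j\xi_j\big\|\ge2\E\big\|\sum_j\xi_j\big\|+x\Big]\le e^{-x^2/(3\varsigma)}+C_qx^{-q}\textstyle\sum_j\E\|\xi_j\|^q ,
\]
where $\varsigma=\sup_{\|u\|=1}\sum_j\E\langle u,\xi_j\rangle^2$ and $C_q$ depends only on $q$. Take $\xi_j=\gamma_j(Z_j-Z_j^\circ)$ and $x=\eps\sqrt p$. Then $\E\|\sum_j\xi_j\|\le\eps\sqrt p$, $\varsigma\le1$ and $\sum_j\E\|\xi_j\|^q\le Cp$. Since $X_i-x^\circ=\mu_s+\sum_j\xi_j$, Lemma S.1(a) yields
\begin{equation}\label{eq:first}
\Pr[\text{(R3) fails}]\le Cp^{1-q/2}+2e^{-cn}.
\end{equation}

For the second bound, put $y_j=\gamma_jU_j$ and $y=\sum_jy_j$, and write
\begin{equation}\label{eq:dec}
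X_i-x^\circ=\mu_s+y+\Gamma V-\Gamma\,\E V .
\end{equation}
The last term has norm at most $\sqrt p/b\le\eps\sqrt p$. In the next two steps, a prime denotes an independent draw from group $s$, and Lemma S.1 is applied conditionally on $Z$.

\medskip\noindent\emph{Step 5: the moderate coordinates.} For $I\subset[k]$, let
\[
\alpha_I(x,\zeta)=\Pr\Big[\big\|\textstyle\sum_{j\in I}y'_j-x\big\|\le\zeta\Big].
\]
We claim that, outside an event of probability at most $3/n$,
\begin{equation}\label{eq:claim}
\alpha_I(y/3,\,6\eps\sqrt p)\ge n^{-1/2}\quad\text{for some }I .
\end{equation}
Since $\|y_j\|\le b$ and $\sum_j\E\|y_j\|^2\le\eps^2p=b^2\log n$, the inequality $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\sum_j\|y_j\|^2/b^2)\le n^2$. So the event $\mathcal H=\{\sum_j\|y_j\|^2\le3\eps^2p\}$ has probability at least $1-1/n$.

Assign each coordinate, independently and uniformly, to one of three sets $I_1,I_2,I_3$, and let $y^{(a)}=\sum_{j\in I_a}y_j$. Then
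\[
\E\Big[\sum_{a=1}^3\|y^{(a)}-y/3\|^2\Bigm|Z\Big]=\frac23\sum_j\|y_j\|^2 .
\]
On $\mathcal H$, with conditional probability at least $1/2$, all three $y^{(a)}$ therefore lie within $2\eps\sqrt p$ of $y/3$. If this happens and \eqref{eq:claim} fails, then
\[
\|y^{(a)}-y^{(1)}\|\le4\eps\sqrt p\quad\text{and}\quad\alpha_{I_a}(y^{(1)},4\eps\sqrt p)<n^{-1/2}\qquad\text{for }a=2,3 .
\]
Given the partition, the three partial sums are independent. Conditioning also on $y^{(1)}$ shows that the last event has probability at most $1/n$. Thus $\Pr[\mathcal H,\ \eqref{eq:claim}\text{ fails}]\le2/n$, which proves the claim.

Suppose \eqref{eq:claim} holds, and let $\cE=\{\|\sum_{j\in I}y_j'-y/3\|\le6\eps\sqrt p\}$. This event is determined by $(Z_j'\one[\mathcal A_j'])_{j\in I}$. Given these variables, the coordinates of $Z'$ are independent with variances at most $4/3$, and $\tX'$ has mean $\sum_{j\in I}y_j'$. So $v=\E[\tX'\mid\cE]$ is within $6\eps\sqrt p$ of $y/3$, and
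\[
\E[\|\tX'-v\|^2\mid\cE]\le\tfrac43p+36\eps^2p\le2p .
\]
Apply Lemma S.1(b) with $a=1$, use Eq.~\eqref{eq:const}, and multiply by $3$. This shows that $y$ is $(2\nu,21\eps\sqrt p)$-representable, except with conditional probability $4e^{-c\sqrt n}$.

\medskip\noindent\emph{Step 6: the spikes.} Let $t_j=b/w_j\ge2$. Put $D_j=\lfloor Z_j\rfloor$ if $j$ is a spike, in which case $t_j/2\le|D_j|\le2|Z_j|$, and put $D_j=0$ otherwise. Let $P_j(x)=\Pr[D_j=x]$. Define the \emph{cost} of a spike as $\lambda_j=-\log P_j(D_j)$, and set $\lambda_j=0$ for the other coordinates. A spike occurs with probability at most $1/4$, so each spike costs more than $1$. H\"older's inequality, with sums over integers, gives
\begin{equation}\label{eq:surprise}
\E e^{\theta\lambda_j}-1\le\sum_{|x|\ge t_j/2}P_j(x)^{1-\theta}\le(2^qM)^{1-\theta}\Big(\sum_{|x|\ge t_j/2}|x|^{-3q/(q-2)}\Big)^{\theta}\le C_1t_j^{-2}.
\end{equation}
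Since $\sum_jt_j^{-2}\le p/b^2=\eps^{-2}\log n$, Markov's inequality shows that $\sum_j\lambda_j\le\Lambda\log n$ with probability at least $1-1/n$. Work on this event. There are then at most $\Lambda\log n$ spikes.

Call a spike \emph{rare} if it costs more than $\frac14\log n$. Pack the other spikes one at a time into bundles, closing a bundle as soon as its cost exceeds $\frac14\log n$. Each bundle costs at most $\frac12\log n$, and the bundles and rare spikes number at most $\kappa$ in total. We show that each of them contributes a $(2\nu,2\eps\sqrt p/\kappa)$-representable vector to $\Gamma V$.

For a bundle $I$, take $\cE=\{D_j'=D_j\text{ for all }j\in I\}$ and $a=1$. This event has probability at least $n^{-1/2}$. Given $\cE$, the coordinates of $Z'$ are independent with variances at most $1$. Those outside $I$ are centered, and $|Z_j'-Z_j|\le1$ for $j\in I$. So $\E[\tX'\mid\cE]$ is within $\sqrt{|I|}\le\eps\sqrt p/\kappa$ of $\sum_{j\in I}\gamma_jZ_j$. Lemma S.1(b) gives the required representation, except with conditional probability $4e^{-c\sqrt n}$.

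A rare spike with $w_j|Z_j|\le\eps\sqrt p/\kappa$ is represented by the zero vector. For any other rare spike, take $\cE=\{|Z_j'|\ge|Z_j|\}$ and $a=Z_j/Z_j'$ on $\cE$. Then $a\tX'=\gamma_jZ_j+a\sum_{l\ne j}\gamma_lZ_l'$, so Lemma S.1(b) applies with $v=\gamma_jZ_j$. It fails with conditional probability at most $4e^{-cn\alpha_j}$, where $\alpha_j=\Pr[|Z_j'|\ge|Z_j|\mid Z_j]$. Since $\Pr[\alpha_j\le u]\le u$ for $u\in[0,1]$, we have $\E e^{-cn\alpha_j}\le1/(cn)$. Combining this with Markov's inequality for $|Z_j|^q$, the probability of failure at some rare spike is at most
\begin{align*}
\sum_j\E\Big[4e^{-cn\alpha_j}\one\big[w_j|Z_j|>\eps\sqrt p/\kappa\big]\Big]
&\le C\sum_j\min\Big\{\frac1n,\Big(\frac{w_j^2}p\Big)^{q/2}\Big\}\\
&\le C\min\Big\{\frac kn,\ n^{2/q-1}\Big\}.
\end{align*}
The last inequality uses $\min\{x,x'\}\le x^{1-2/q}(x')^{2/q}$ and $\sum_jw_j^2\le p$. Outside these failure events, $\Gamma V$ is $(2\nu\kappa,2\eps\sqrt p)$-representable.

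\medskip\noindent\emph{Step 7: conclusion.} By Lemma S.1(a), $\mu_s$ is $(\nu,\eps\sqrt p)$-representable except with probability $2e^{-cn}$. The four terms of Eq.~\eqref{eq:dec} then use at most $K$ points, with total error at most $(1+21+2+1)\eps\sqrt p$. Every failure probability other than that of the rare spikes is $O(1/n)$. Therefore
\begin{equation}\label{eq:second}
\Pr[\text{(R3) fails}]\le C\min\{k/n,\ n^{2/q-1}\}.
\end{equation}
If $n=N$, the smaller of the bounds \eqref{eq:first} and \eqref{eq:second} is at most $C\Psi$. If $n=\lfloor e^{c_0p}\rfloor$, the bound \eqref{eq:second} is at most $Ce^{-cp}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:2}}
\begin{proof}
We use the notation of Appendix \ref{app:B}, and $q_0\in(2,4]$ and $\omega_p$ from Lemma S.2. All limits are as $\min\{m,p\}\to\infty$ and are uniform over the class. For $j\in R$ and $l\in R'$, let $W_{jl}=\langle\tX_j,\tX_l\rangle/\sqrt p$ and $B^*_{jl}=B_{S_jS_l}$. We have $\E W_{jl}^2\le1$, and $\E|W_{jl}|^{q_0}\le C$ by Lemma S.2.

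\medskip\noindent\emph{Step 1: the norm of $W$.} Let $P=(\langle\tX_l,\tX_{l'}\rangle/p)_{l,l'\in R'}$. Its off-diagonal entries have second moments at most $1/p$, and the Euclidean norm of its diagonal is at most the $\ell_{q_0/2}$ norm. So $\E\|P\|_F\le Cm^{2/q_0}+m/\sqrt p$. Given the labels and the observations in $R'$, the rows of $W$ are independent and centered, with covariances dominated by $P$. The inner product of two distinct rows thus has conditional second moment at most $\|P\|_F^2$. Hence the off-diagonal part of $WW^\top$ has expected Frobenius norm at most $m\E\|P\|_F$. Its largest diagonal entry has expectation at most $(\sum_j\E\|W_{j\cdot}\|^{q_0})^{2/q_0}\le Cm^{1+2/q_0}$. Consequently,
\[
\E\|W\|^2/m^2\le Cm^{2/q_0-1}+p^{-1/2}\to0 .
\]

\noindent\emph{Step 2: removing the means.} The entries of $G-W$ are $(\langle\mu_{S_j},X_l\rangle+\langle\tX_j,\mu_{S_l}\rangle)/\sqrt p$, so this matrix has rank at most $2\bS$. By optimality of the truncated singular value decomposition, $G-\hat G$ is no larger than $W$ in either the operator or the Frobenius norm. The matrix $G-\hat G-W$ has rank at most $4\bS$ and operator norm at most $2\|W\|$. Therefore
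\[
\sum_{j,l}|H_{jl}-W_{jl}^2|\le\|G-\hat G-W\|_F\,\|G-\hat G+W\|_F\le8\sqrt{\bS}\,\|W\|\,\|W\|_F .
\]
By Step 1 and the Cauchy--Schwarz inequality, $\E\|H-(W_{jl}^2)\|_\square\to0$.

\medskip\noindent\emph{Step 3: block structure.} Consider the kernel $f((x,s),(x',t))=\langle x,x'\rangle^2/p-B_{st}$ under the law $\mathsf P$ of $(\tX,S)$. For a function $g$ with $|g|\le1$, the matrices $\Omega_g=\E[g\,\tX\tX^\top]$ and $\bar\Omega_g=\E[g\,\Sigma_S]$ have norm at most $1$. Hence, for $|g|,|h|\le1$,
\[
\iint gfh\,d\mathsf P\,d\mathsf P=\frac{\tr((\Omega_g-\bar\Omega_g)\Omega_h)+\tr(\bar\Omega_g(\Omega_h-\bar\Omega_h))}p\le2\omega_p .
\]
Capping $\langle x,x'\rangle^2/p$ at $L'=m^{1/4}$ changes $f$ by at most $C(L')^{1-q_0/2}$ in $L^1(\mathsf P\otimes\mathsf P)$. Lemma S.3, applied to the capped kernel, gives
\[
\E\|(W_{jl}^2)-B^*\|_\square\le2\omega_p+2C(L')^{1-q_0/2}+4L'/\sqrt m\to0 .
\]

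\noindent\emph{Step 4: the provisional groups.} Let $D_{jl}=\hat B_{z_jz'_l}-B^*_{jl}$. The true labels and the matrix $B$ are admissible in the algorithm, so $\|D\|_\square\le2\|H-B^*\|_\square$. The matrix $D$ is constant on each cell of a partition into at most $\bS^4$ rectangles. Thus $\Delta:=m^{-2}\sum_{j,l}|D_{jl}|\le\bS^4\|D\|_\square\to0$ in probability.

With probability tending to one, every group has at least $\pi_0m/2$ members in each half of the block. By Eq.~\eqref{eq:sep}, rows of $B^*$ from different groups are then at $\ell_1$ distance at least $\gamma m$, where $\gamma=\delta\pi_0/4$. Call $j\in R$ \emph{accurate} if $\sum_l|D_{jl}|<\gamma m/2$. At most $2\Delta m/\gamma$ rows are inaccurate, and accurate rows from different groups have different provisional labels. Once $2\Delta/\gamma<\pi_0/2$, every group has an accurate row. As there are only $\bS$ labels, the accurate rows of each group then share one label. Let $\sigma_\cB$ maximize the number of $j\in R$ with $z_j=\sigma_\cB(S_j)$. The proportion of $j\in R$ violating this equality tends to zero in probability.

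\medskip\noindent\emph{Step 5: the scores.} Fix $r$ with $\|r\|^2\le2p$, and condition on the true labels. For distinct $j,j'$ in group $t$, the variable $\langle r,X_j-X_{j'}\rangle^2/(2p)$ has mean $r^\top\Sigma_tr/p$. By Lemma S.2, capping it at $L$ changes its mean by at most $CL^{1-q_0/2}$. Fix $L$ so that this is at most $\eta/2$. When group $t$ has at least $\pi_0m/2$ members in $R$, the average of the capped variable over all their ordered pairs has further bias $O(L/m)$ and variance $O(L^2/m)$. The summands lie in $[0,L]$, so by Step 4, replacing the true group by $R_{\sigma_\cB(t)}$ changes the average by $o_p(1)$. These bounds are uniform in $r$, and the lemma follows for large enough $m$ and $p_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:1}}
\begin{proof}
Apply Lemmas \ref{lem:1} and \ref{lem:2} with $\eta=\pi_0\delta/500$. By enlarging $C$, we may assume that $p\ge p_0$, $n>K$ and $\eta\bar N\ge K+1$. Call $i$ \emph{regular} if $r_i$ is $\eta$-regular for $S_i$. Say that a block \emph{fails at $r$} if the event in Lemma \ref{lem:2} occurs. Consider three events:
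\begin{enumerate}[label=(E\arabic*)]
\item every group has at least $\pi_0N/2$ members;
\item at most $\eta N$ observations are not regular;
\item for every regular $i$, at most $3\eta\bar N$ blocks fail at $r_i$.
\end{enumerate}
Event (E1) fails with probability at most $Ce^{-cN}$. By Lemma \ref{lem:1} and Markov's inequality, (E2) fails with probability at most $C\Psi$.

For (E3), fix $i$ and $J$ with $|J|=K$, and condition on the observations in $\{i\}\cup J$. They determine $r_{i,J}$ and meet at most $K+1\le\eta\bar N$ blocks. The other blocks are independent. If $\|r_{i,J}\|^2\le2p$, each of them fails at $r_{i,J}$ with probability at most $\eta$. By Hoeffding's inequality, more than $2\eta\bar N$ of them fail with probability at most $e^{-2\eta^2\bar N}$. A union bound over $(i,J)$ shows that (E3) fails with probability at most $N^{K+1}e^{-2\eta^2\bar N}\le Ce^{-cN}$.

Suppose (E1)--(E3) hold, and let $i,i'$ be regular. In a proportion at least $1-6\eta$ of the blocks, their score vectors are within $2\eta$ of $(B_{S_it})_t$ and $(B_{S_{i'}t})_t$ in the maximum norm, after the same permutation $\sigma_\cB$. By Eq.~\eqref{eq:sep},
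\[
\rho(i,i')\le10\eta\ \text{ if }S_i=S_{i'},\qquad \rho(i,i')\ge(1-6\eta)(\delta/2-4\eta)\ge\delta/4\ \text{ if }S_i\ne S_{i'} .
\]
Choosing one regular center in each group makes the objective in Definition \ref{def:1}(iii) at most $11\eta N$, so its minimum is no larger. Each group $s$ has at least $\pi_0N/4$ regular members. One of them is therefore within $44\eta/\pi_0$ of a selected center, and all of them are within $44\eta/\pi_0+10\eta<\delta/8$ of that center. By the triangle inequality, regular members of other groups are more than $\delta/8$ away from it. This matches the groups one-to-one with the centers, and every regular observation is assigned to the center of its own group. Under the resulting permutation $\sigma$, observation $i$ is misclassified only if it is not regular or one of (E1)--(E3) fails. The total probability is at most $C\Psi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}
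\begin{proof}
All constructions have equally likely groups and covariance eigenvalues in $[1/\bS,1]$. For $i\ne j$, let $\mathcal M_{ij}$ be the event that $\one[\hat z_i=\hat z_j]\ne\one[S_i=S_j]$. It can occur only if $i$ or $j$ is misclassified, so
\begin{equation}\label{eq:pair}
\Mis(\hat z)\ge\frac1{2N(N-1)}\sum_{i\ne j}\one[\mathcal M_{ij}].
\end{equation}
On $\{S_j=1,\ S_i\in\{1,2\}\}$, avoiding $\mathcal M_{ij}$ amounts to guessing $S_i$. If $P_1,P_2$ are the laws of the first two groups, it follows that
\begin{equation}\label{eq:overlap}
\E[\Mis(\hat z)]\ge\frac1{2\bS^2}\int\min\{dP_1,dP_2\}.
\end{equation}

\noindent\emph{Part (i): the construction.} Fix an integer $h\in[p,k-p]$, let $t=3\sqrt h$, and let $0<\alpha\le c_1h^{-q/2}$. The constant $c_1$ is chosen so small that $\alpha t^2\le1/2$ and $t\alpha^{1/q}\le M^{1/q}-M_q^{1/q}$. Let $U=(u_1,\dots,u_h)$ have independent $\mathcal N(0,I_p)$ columns. Let $\xi$ be an $N\times h$ array of independent variables equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. With $G_i\sim\mathcal N(0,I_p)$ and all ingredients independent, set
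\[
X_i=\bS^{-1/2}\Big(\sqrt{S_i}\,G_i+\one[S_i=1]\sum_{l\le h}\xi_{il}u_l\Big).
\]
The inequality $\Pr[\|U\|>\sqrt p+\sqrt h+x]\le e^{-x^2/2}$ \citep{DS} shows that $\mathcal G=\{\|U\|\le t\}$ has $\Pr[\mathcal G^c]\le e^{-h/2}<3/8$.

For fixed $U$ in $\mathcal G$, the observations are i.i.d.\ from a member of $\mathcal P_F$. Indeed, $\sqrt{\bS}X_i$ has in group $1$ the law of
\[
\big(I_p-(1-\alpha t^2)t^{-2}UU^\top\big)^{1/2}G+\sum_{l\le h}\frac{u_l}t\,Z_l,\qquad Z_l=\sqrt{1-\alpha t^2}\,g_l+t\xi_l,
\]
with independent standard Gaussian $G$ and $g_l$. This uses $p+h\le k$ standardized factors, and $\E|Z_l|^q\le M$ by Minkowski's inequality. The eigenvalues of $\Sigma_1=(I_p+\alpha UU^\top)/\bS$ lie in $[1/\bS,3/(2\bS)]$, and $\Sigma_s=sI_p/\bS$ for $s\ge2$. So Assumption \ref{a:2} holds. The worst-case expectation of a nonnegative loss over $\mathcal P_F$ is thus at least $\E[\text{loss}\cdot\one[\mathcal G]]$ in the model with random $U$.

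\medskip\noindent\emph{Part (i): the term $\psi$.} Take $\alpha=\min\{c_1h^{-q/2},1/(2N)\}$. Let $\mathcal F_i$ be the event that row $i$ of $\xi$ has exactly one nonzero entry and that this entry is the only nonzero one in its column. Then $\Pr[\mathcal F_i]=h\alpha(1-\alpha)^{h+N-2}\ge h\alpha/4$. Condition on an array $\xi$ in $\mathcal F_i$ and on the labels other than $S_i$. The column of $U$ selected by row $i$ enters no other observation. So, whether $S_i=1$ or $S_i=2$, the vector $X_i$ is $\mathcal N(0,2I_p/\bS)$ and independent of the other observations, and the data have the same law.

Consequently, $\mathcal M_{ij}$ has probability $1/2$ given $\mathcal F_i\cap\{S_i\le2,S_j=1\}$. The latter event is independent of $\mathcal G$, so
\[
\Pr[\mathcal M_{ij}\cap\mathcal G]\ge\frac{h\alpha}4\cdot\frac2{\bS^2}\cdot\Big(\frac12-\frac38\Big).
\]
By Eq.~\eqref{eq:pair}, $\mathcal R(\mathcal P_F)\ge c\min\{h^{1-q/2},h/N\}$. Let $h^*=\lceil N^{2/q}\rceil$.
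\begin{itemize}
\item If $h^*\le p$, take $h=p$. The minimum equals $p^{1-q/2}$.
\item If $p<h^*\le k-p$, take $h=h^*$. The minimum is at least $cN^{2/q-1}$.
\item If $h^*>k-p$, take $h=k-p$. The minimum is $h/N\ge k/(2N)$.
\end{itemize}
In each case $\mathcal R(\mathcal P_F)\ge c\psi$.

\medskip\noindent\emph{Part (i): exact recovery.} Take $h=p$ and $\alpha=\min\{c_1p^{-q/2},1/(2Np)\}$. With probability at least $Np\alpha/2$, the whole array $\xi$ has exactly one nonzero entry. Let $i$ be its row and $j$ the smallest index different from $i$. The preceding argument gives $\Pr[\Mis(\hat z)>0,\ \mathcal G]\ge Np\alpha/(8\bS^2)$, which is the bound on $\mathcal R_0$.

\medskip\noindent\emph{The exponential terms.} Let group $s$ be $\mathcal N(\mu_s,sI_p/\bS)$. These models belong to both classes. If all means are zero, then $dP_2\ge2^{-p/2}dP_1$, and Eq.~\eqref{eq:overlap} gives a lower bound $ce^{-Cp}$. Next draw $\mu_1\sim\mathcal N(0,I_p/\bS)$ and keep the other means at zero. The label vectors $(1,2,\dots,2)$ and $(2,2,\dots,2)$ each have probability $\bS^{-N}$ and produce the same law for the data, but they define different partitions. The risk is therefore at least $\bS^{-N}/N\ge e^{-CN}$. Averaging the three lower bounds on $\mathcal R(\mathcal P_F)$ completes part (i).

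\medskip\noindent\emph{Part (ii).} Let $\alpha=1/p$, $\Sigma_s=sI_p/\bS$ and $X_i=(1-\alpha)^{-1/2}\zeta_i\Sigma_{S_i}^{1/2}G_i$, with independent $\zeta_i\sim\text{Bernoulli}(1-\alpha)$. Directional fourth moments are at most $3/(1-\alpha)\le6$. For $\|Q\|\le1$, the within-group variance of $X_i^\top QX_i$ is at most $(2p+\alpha p^2)/(1-\alpha)\le6p$. The model thus belongs to $\mathcal P_W$. All groups put mass $1/p$ at the origin, so Eq.~\eqref{eq:overlap} gives the bound $c/p$. The term $e^{-CN}$ was obtained above.

\medskip\noindent\emph{Part (iii).} Let group $s\ge2$ be $\mathcal N(0,sI_p/\bS)$. In group $1$, let $X_i=Z/\sqrt{\bS}$, where $Z=(Z_1,\dots,Z_p)$ is as in part (i) with $h=p$ and $\alpha=c_1p^{-q/2}$. Then $\Pr[|Z_l|\ge t]\ge\alpha/2$, so $\|Z\|^2\ge9p$ with probability at least $p\alpha/4$. On this event, the Mahalanobis criterion for group $1$ exceeds that for group $2$ by $\|Z\|^2/2-p\log2>0$.
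\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}
\begin{proof}
The lower bounds are those of Theorem \ref{th:2}(i). If $C\log p\le N\le e^{p/C}$ with $C$ large, the exponential term in Theorem \ref{th:1}(i) is at most a constant multiple of $\min\{p^{1-q/2},1/N\}\le\psi$. This gives the first upper bound. If $N\ge C\log p$, the whole bound in Theorem \ref{th:1}(i) is $O(p^{1-q/2})$, and a union bound over $i$ gives the second.
\end{proof}

\subsection{Proof of Corollary \ref{cor:2}}
\begin{proof}
Let $\hat\ell=N^{-1}\sum_i\one[\sigma(\hat z_i)\ne S_i]$. Theorem \ref{th:1}(i) and $p\ge C\log N$ give $\hat\ell=O_p(\psi+1/N)=o_p(1)$. Consider
\[
N^{-1}\sum_i\one[S_i=s]\tilde A_i\tilde A_i^\top\qquad\text{and}\qquad N^{-1}\sum_i\one[S_i=s]\tilde A_iY_i .
\]
The summands are bounded, so replacing $S_i$ by $\sigma(\hat z_i)$ changes each average by $O(\hat\ell)$. With probability tending to one, the smallest eigenvalue of the first average is bounded away from zero. The two least squares solutions therefore differ by $O_p(\hat\ell)$. The scores of the true-group regression are i.i.d., centered and bounded, so $\hat\tau^{\,0}_d(s)-\tau_d(s)=O_p(N^{-1/2})$. Finally, $q\ge4$ implies $\psi\le N^{-1/2}$, and each additional condition implies $\psi=o(N^{-1/2})$.
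\end{proof}

\subsection{Lemma S.1}
\textit{Suppose Assumptions \ref{a:1}--\ref{a:2} hold, the dictionary consists of at least $n/2$ i.i.d.\ observations, and $\nu\ge1$ is an integer.
\begin{enumerate}[label=(\alph*)]
\item The mean $\mu_s$ is $(\nu,2\sqrt{p/\nu})$-representable, except with probability at most $2e^{-\pi_0n/(4\nu)}$.
\item Let $X'=\mu_s+\tX'$ be a draw from group $s$. Let $\cE$ be an event of probability $\alpha>0$ and $a\in[-1,1]$ a variable defined on $\cE$, both determined by this draw and its factors. Put $v=\E[a\tX'\mid\cE]$, and suppose $\E[\|a\tX'-v\|^2\mid\cE]\le2p$. Then $v$ is $(2\nu,4\sqrt{p/\nu})$-representable, except with probability at most $4e^{-\pi_0n\alpha/(4\nu)}$.
\end{enumerate}}
\begin{proof}
Call a dictionary point a \emph{match} if it is in group $s$ and satisfies $\cE$. The number $n^*$ of matches is binomial with mean at least $\pi_0n\alpha/2$. Given their indices, the matches are i.i.d.\ from the conditional law. Split them into $\lfloor n^*/\nu\rfloor$ batches of size $\nu$. By Markov's inequality, the batch average of $a\tX$ is within $2\sqrt{p/\nu}$ of $v$ with probability at least $1/2$, independently across batches. No batch succeeds with probability at most
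\[
2\,\E\,2^{-n^*/\nu}\le2\exp\big(-(1-2^{-1/\nu})\E n^*\big)\le2e^{-\pi_0n\alpha/(4\nu)} .
\]
In a successful batch, the average of $aX$ is within $2\sqrt{p/\nu}$ of $\bar a\mu_s+v$, where $\bar a\in[-1,1]$ is the average of $a$. Taking $a=1$ and $\cE$ the sure event proves (a). For (b), subtract $\bar a$ times the approximation of $\mu_s$ supplied by (a).
\end{proof}

\subsection{Lemma S.2}
\textit{Let $q_0=4$ on $\mathcal P_W$ and $q_0=\min\{q,4\}$ on $\mathcal P_F$. Within each group, $\E|\langle u,\tX\rangle|^{q_0}\le C\|u\|^{q_0}$ for all $u$, and $\E\|\tX\|^{q_0}\le Cp^{q_0/2}$. Moreover, there is a sequence $\omega_p\to0$, depending only on $q$ and $M$, such that}
\[
\E\big[|\tX^\top Q\tX-\tr(Q\Sigma_s)|\bigm|S=s\big]\le p\,\omega_p\qquad\textit{for all symmetric $Q$ with $\|Q\|\le1$.}
\]
\begin{proof}
The first bound is assumed on $\mathcal P_W$. On $\mathcal P_F$, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\E|\sum_ja_jZ_j|^{q_0}\le C(\sum_ja_j^2)^{q_0/2}$, and we take $a=\Gamma_s^\top u$. The second bound follows from the first, applied to the coordinate vectors, and Jensen's inequality.

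On $\mathcal P_W$, take $\omega_p=\sqrt{M/p}$. On $\mathcal P_F$, let $Z_j^\circ$ be the centered version of $Z_j\one[|Z_j|\le T]$, and suppose $\eps^2:=MT^{2-q}\le1$. Then Eq.~\eqref{eq:bulk} holds. With $x^\circ=\Gamma_sZ^\circ$, the Cauchy--Schwarz inequality gives $\E|\tX^\top Q\tX-x^{\circ\top}Qx^\circ|\le3\eps p$. The mean of $x^{\circ\top}Qx^\circ$ is within $3\eps p$ of $\tr(Q\Sigma_s)$, and its variance is at most $CT^4\|\Gamma_s^\top Q\Gamma_s\|_F^2\le CT^4p$. The expectation in the statement is thus at most $p(6\eps+CT^2/\sqrt p)$. Taking $T=p^{1/8}$ completes the proof.
\end{proof}

\subsection{Lemma S.3}
This is a version of the cut-norm sampling lemma of \citet{Al}, included with a proof for completeness. For probability measures $\mathsf P_1,\mathsf P_2$, write
\[
\|f\|_{\mathsf P_1,\mathsf P_2}=\sup_{|g|,|h|\le1}\iint g(x)f(x,x')h(x')\,d\mathsf P_1(x)\,d\mathsf P_2(x').
\]
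\textit{If $|f|\le L'$ and $x_1,\dots,x_m,x_1',\dots,x_m'$ are i.i.d.\ with law $\mathsf P$, then}
\[
\E\|(f(x_j,x_l'))_{j,l}\|_\square\le\|f\|_{\mathsf P,\mathsf P}+4L'/\sqrt m .
\]
\begin{proof}
Let $\hat{\mathsf P}$ and $\hat{\mathsf P}'$ be the two empirical measures, so that the norm on the left is $\|f\|_{\hat{\mathsf P},\hat{\mathsf P}'}$. Fix $\mathsf P_1$ and put $f_g=\int g(x)f(x,\cdot)\,d\mathsf P_1(x)$. Then $\|f\|_{\mathsf P_1,\hat{\mathsf P}'}=\sup_gm^{-1}\sum_l|f_g(x_l')|$. For independent random signs $\epsilon_l$, the contraction principle gives $\E\sup_v\sum_l\epsilon_l|v_l|\le\E\sup_v\sum_l\epsilon_lv_l$ over any bounded set of vectors $v$ \citep[Chapter 4]{LT}. Symmetrization followed by contraction yields
\begin{align*}
\E\|f\|_{\mathsf P_1,\hat{\mathsf P}'}-\|f\|_{\mathsf P_1,\mathsf P}&\le\frac2m\E\sup_g\sum_l\epsilon_lf_g(x_l')\\
&=\frac2m\int\E\Big|\sum_l\epsilon_lf(x,x_l')\Big|\,d\mathsf P_1(x)\le\frac{2L'}{\sqrt m}.
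\end{align*}
Apply this conditionally with $\mathsf P_1=\hat{\mathsf P}$. Then apply it with the two arguments of $f$ exchanged and $\mathsf P_1=\mathsf P$.
\end{proof}

\section{The Provisional Grouping Algorithm}\label{app:B}
For an $m\times m$ matrix $D$, let
\[
\|D\|_\square:=m^{-2}\max_{a,a'\in[-1,1]^m}a^\top Da'\ \le\ m^{-2}\sum_{j,l}|D_{jl}| .
\]
Given a block of $2m$ observations, let $R$ be its first half and $R'$ its second half.
\begin{enumerate}
\item \textbf{The Centering Step.} Form $G=(\langle X_j,X_l\rangle/\sqrt p)_{j\in R,\,l\in R'}$. Let $\hat G$ be its singular value decomposition truncated at rank $2\bS$, and set $H_{jl}=(G_{jl}-\hat G_{jl})^2$.
\item \textbf{The Fitting Step.} Choose $z\in\cS^R$, $z'\in\cS^{R'}$ and $\hat B\in[0,1]^{\bS\times\bS}$ to minimize $\|(H_{jl}-\hat B_{z_jz'_l})_{j,l}\|_\square$. Return $R_t=\{j\in R:z_j=t\}$ for $t\in\cS$.
\end{enumerate}
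For fixed labels, the fitting step is a linear program. Both the size and the number of these programs depend only on $m$ and $\bS$.
\end{document}
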